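# Exponential lower and upper bounds for the preconditioned Douglas–Rachford splitting method on uniquely solvable absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford splitting method of Chen, Yu and Han for the absolute value equation (AVE) $Ax-|x|=b$, $A\in\mathbb R^{n\times n}$, has two fixed parameters: a symmetric positive definite preconditioner $G$ and a relaxation factor $\gamma\in(0,2)$. It is known to converge on solvable equations with $\|A^{-1}\|\le1$. We determine what the best parameters achieve without this norm condition. Suppose that the AVE is uniquely solvable for every $b$, with error bound constant at most $\mu$. Then an explicit diagonal $G$ and a small $\gamma$ give global linear convergence, and the residual is halved within $(n+\mu+3)^{O(n)}$ steps. Our main result is a lower bound of the same form. There are absolute constants $c,C>0$ such that, for every large even $n$ and every $\mu\ge n^C$, some matrix in this class with $\|A^{-1}\|\le1+\mu^{-0.99}$ requires $\mu^{cn}$ steps in the worst case over $b$ and the starting point. This holds for every $G$ and $\gamma$, even if they are chosen with full knowledge of $A$.

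*Keywords:* absolute value equation; Douglas–Rachford splitting method; preconditioner; lower bound; P-matrix.

## 1. Introduction

We study the absolute value equation (AVE)

$$e(x)\doteq Ax-|x|-b=0,\tag{1.1}$$

in which $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ is taken componentwise. Its theory and its links with the linear complementarity problem (LCP) are surveyed in Hladík *et al.* (2026).

Let $\mathscr D$ be the set of diagonal matrices with entries in $[-1,1]$. We call $A$ *regular* if $A-\Delta$ is nonsingular for all $\Delta\in\mathscr D$. This holds exactly when AVE (1.1) has a unique solution $x^*$ for every $b$ (Wu & Li, 2018). In that case $\|x-x^*\|\le\mu(A)\|e(x)\|$, where

$$\mu(A)\doteq\max_{\Delta\in\mathscr D}\|(A-\Delta)^{-1}\|$$

is the condition number of Zamani & Hladík (2023).

Building on He (1999), Chen *et al.* (2023) proposed the following Douglas–Rachford splitting (DRs) method. Unlike Newton-type methods, it needs only one matrix factorization.

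**Algorithm 1.1** (Chen *et al.*, 2023, Algorithm 4.2). Fix a symmetric positive definite (SPD) matrix $G$ and $\gamma\in(0,2)$. Starting from $x^0$, and as long as $e(x^k)\ne0$, set

$$x^{k+1}=x^k-\frac\gamma2\rho(x^k)A^{-1}G^{-1}e(x^k),\qquad \rho(x)=\frac{\|e(x)\|^2}{e(x)^{\mathrm T}G^{-1}e(x)}.$$

They established convergence for solvable equations with $\|A^{-1}\|\le1$, which is the case where the associated complementarity problem is monotone. They also observed convergence on an example with $\|A^{-1}\|>1$. Both a theory for this range and the choice of $G$ were left open (Chen *et al.*, 2023, Sections 5.3 and 6).

Several results bear on these questions. Evens *et al.* (2023) extended Douglas–Rachford splitting to nonmonotone problems under weak Minty-type conditions, which limit the violation of monotonicity. Alcantara & Lee (2022) proved that a different iteration, the method of alternating projections, converges for every LCP with a P-matrix. Fisher & Fuller (1958) showed that a matrix with positive leading principal minors can be stabilized by a steeply graded diagonal multiplier, and McFadden (1968) studied widely separated adjustment speeds in market dynamics. Lower bounds are known for pivoting and sign-flipping methods (Murty, 1978; Chen & Xia, 2026). We know of no convergence theorem for Algorithm 1.1 that covers all regular matrices. Nor do we know of a lower bound superpolynomial in $n$ and $\mu(A)$ that holds for all of its preconditioners.

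This paper supplies both. Let $\mathcal N(A,G,\gamma)$ be the least integer $N$ such that, for every $b$ and every $x^0\neq x^*$, we have $\|e(x^k)\|<\frac12\|e(x^0)\|$ for some $k\le N$. We put $\mathcal N(A,G,\gamma)=\infty$ if there is no such $N$. Thus the parameters may depend on $A$, but they must serve all right-hand sides. For regular $A$, the analysis of Chen *et al.* (2023) gives

$$\mathcal N(A,I,1)\le16(1+\mu(A))^2\qquad\text{if }\|A^{-1}\|\le1.\tag{1.2}$$

Our results are as follows.

(i) For every regular $A$, an explicit diagonal $G$ and a small $\gamma$ make Algorithm 1.1 globally and linearly convergent, with $\mathcal N(A,G,\gamma)\le(n+\mu(A)+3)^{O(n)}$ (Theorem 3.1).

(ii) For large even $n$ and $\mu\ge n^C$, there is a regular $A$ with $\mu(A)\le\mu$ and $\|A^{-1}\|\le1+\mu^{-0.99}$ such that $\mathcal N(A,G,\gamma)\ge\mu^{cn}$ for every SPD matrix $G$ and every $\gamma\in(0,2)$ (Theorem 4.1). Here $c,C>0$ are absolute constants.

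So the condition $\|A^{-1}\|\le1$ can be dropped for regular matrices. However, exceeding it by an inverse polynomial can turn the polynomial bound (1.2) into an exponential one, whatever preconditioner is used. The main difficulty in (ii) is that $G$ may be dense and arbitrarily ill conditioned. Our example is dense, and we have not tried to reduce the constant $C$, which is large.

Section 2 collects preliminary facts. Section 3 proves (i) and Section 4 proves (ii). Section 5 concludes, and Appendix A proves a lemma on triangular factorizations.

**Notation.** We write $\|\cdot\|$ for the 2-norm, $\|x\|_P=\sqrt{x^{\mathrm T}Px}$, $\mathbf 1$ for the all-ones vector and $[k]=\{1,\dots,k\}$. The submatrix of $X$ with rows $S$ and columns $T$ is $X_{S,T}$, and $X_S=X_{S,S}$. The Schur complement of $G_S$ in $G$ is $G/S$, with $G/\emptyset=G$. The matrix $E_{ij}$ has a single nonzero entry, equal to 1, in position $(i,j)$. A signature matrix is a diagonal matrix with entries $\pm1$. All constants implied by $O(\cdot)$ are absolute.

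## 2. Preliminaries

Throughout this section $A$ is regular. Put $F_\Delta=I-\Delta A^{-1}$ for $\Delta\in\mathscr D$. Since $F_\Delta^{-1}=I+\Delta(A-\Delta)^{-1}$ and $\mathscr D$ is connected,

$$\|F_\Delta\|\le1+\mu(A),\qquad\|F_\Delta^{-1}\|\le1+\mu(A),\qquad\det F_\Delta>0.\tag{2.1}$$

The same three bounds hold for every leading block $(F_\Delta)_{[i]}$. Indeed, setting the last $n-i$ entries of $\Delta$ to zero gives a block triangular matrix with diagonal blocks $(F_\Delta)_{[i]}$ and $I$.

For any $x,x'$ there is a $\Delta\in\mathscr D$ such that

$$e(x)-e(x')=F_\Delta A(x-x').\tag{2.2}$$

If $\|A^{-1}\|\le1$, $G=I$ and $\gamma=1$, summing inequality (4.6) of Chen *et al.* (2023) gives $\sum_k\|e(x^k)\|^2\le4\|A(x^0-x^*)\|^2$. Together with (2.1) and (2.2), this proves (1.2).

Our lower bound uses only starting points near the solution. Let $D$ be a signature matrix and choose $b$ so that $x^*=D\mathbf 1$. Near $x^*$ we have $e(x)=(A-D)(x-x^*)$, and the residuals $e^k=e(x^k)$ obey

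$$e^{k+1}=e^k-\frac\gamma2\,\frac{\|e^k\|^2}{\|e^k\|_{G^{-1}}^2}\,F_DG^{-1}e^k.\tag{2.3}$$

This recursion is homogeneous of degree one. Hence every finite orbit of (2.3), once scaled down, is a sequence of residuals of Algorithm 1.1. Note also that the algorithm does not change when $G$ is multiplied by a positive number.

We call $G$ *admissible* for $A$ if, for every signature matrix $D$, all eigenvalues of $F_DG^{-1}$ have non-negative real part.

**Lemma 2.1.** If $G$ is not admissible, then $\mathcal N(A,G,\gamma)=\infty$ for every $\gamma\in(0,2)$.

*Proof.* Let $F_DG^{-1}v=\sigma v$ with $v\neq0$ and $\operatorname{Re}\sigma<0$. The orbit of (2.3) from $\operatorname{Re}(\beta_0v)$ is $e^k=\operatorname{Re}(\beta_kv)$, where $\beta_{k+1}=(1-\tau_k\sigma)\beta_k$ with $\tau_k>0$. Thus $|\beta_k|$ increases. If $\sigma$ is real, take $v$ real and $\beta_0=1$. Otherwise let $\beta_0$ minimize $\|\operatorname{Re}(\beta_0v)\|$ over the unit circle. In both cases $\|e^k\|\ge\|e^0\|>0$ for all $k$. □

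To handle a dense $G$ we need a pivot order that reveals all of its eigenvalues at once. The next lemma comes from the nested volume sampling that Shah & Urschel (2026) used for Gaussian elimination. It is proved in Appendix A.

**Lemma 2.2.** Let $G$ be SPD with eigenvalues $g_1\ge\dots\ge g_n$. After a symmetric permutation, $G=L\operatorname{diag}(d_1,\dots,d_n)L^{\mathrm T}$, where $L$ is unit lower triangular, $\|L\|\le n^4$, $\|L^{-1}\|\le n^4$ and, for $1\le k\le n$,

$$G_{[k]}\succeq n^{-3}g_kI,\qquad\|G/[k-1]\|\le n^3g_k,\qquad n^{-3}g_k\le d_k\le n^3g_k.$$

## 3. A convergent preconditioner for every regular matrix

In this section we give a nonlinear, quantitative version of the graded scaling of Fisher & Fuller (1958).

**Theorem 3.1.** Let $A$ be regular, let $\chi\ge\max\{4,n,1+\mu(A)\}$ and set

$$G=\operatorname{diag}(\chi^{22},\chi^{44},\dots,\chi^{22n}),\qquad\gamma=\chi^{-22n}.$$

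Then, for all $b$ and $x^0$, the iterates of Algorithm 1.1 satisfy

$$\|e(x^k)\|\le\gamma^{-1}(1-\gamma^2)^k\|e(x^0)\|.$$

In particular, $\mathcal N(A,G,\gamma)\le\chi^{66n}$.

*Proof.* Put $z=Ax$ and $f(z)=e(A^{-1}z)$. Fix $z_{i+1},\dots,z_n$. By (2.2) and the bounds on leading blocks, the map $(z_1,\dots,z_i)\mapsto(f_1,\dots,f_i)$ multiplies distances by at least $1/\chi$. It is therefore injective with closed range, and it is bijective by invariance of domain.

Let $\pi_i(z)$ be the unique point that agrees with $z$ in the last $n-i$ coordinates and satisfies $f_1=\dots=f_i=0$. Let $\pi_0(z)=z$. The same bounds give

$$\|\pi_i(z)-\pi_i(z')\|\le\chi^3\sum_{l>i}|z_l-z_l'|,\qquad\|z-\pi_i(z)\|\le\chi\|f(z)\|.\tag{3.1}$$

Define $u_i=u_i(z)=z_i-\pi_i(z)_i$ and $w^i=\pi_{i-1}(z)-\pi_i(z)$. Since $\pi_{i-1}(\pi_i(z))=\pi_i(z)$, (3.1) gives $\|w^i\|\le\chi^3|u_i|$.

The vector $w^i$ is supported on $[i]$ and has $i$th entry $u_i$. By (2.2), some block $(F_\Delta)_{[i]}$ maps it to $(0,\dots,0,f_i(\pi_{i-1}(z)))^{\mathrm T}$. The last diagonal entry of the inverse of this block is a ratio of positive minors and is at most $\chi$. Hence $f_i(\pi_{i-1}(z))=s_iu_i$ with $\chi^{-1}\le s_i\le\chi^4$. As $z-\pi_i(z)=\sum_{j\le i}w^j$, we obtain

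$$|f_i(z)-s_iu_i|\le\chi^4\sum_{j<i}|u_j|,\qquad|f_i(z)|\le\chi^4\sum_{j\le i}|u_j|.\tag{3.2}$$

Let $\epsilon=\chi^{-11}$, so that $\gamma=\epsilon^{2n}$. One step of the algorithm reads $z_i^+=z_i-\tau\epsilon^{2i}f_i(z)$, where $\tau=\gamma\rho/2\in[\epsilon^{2n-2}/2,\,1/2]$. By (3.1) and (3.2),

$$\begin{aligned}|u_i(z^+)|&\le\Big(1-\frac{\tau\epsilon^{2i}}\chi\Big)|u_i|+\tau\chi^4\epsilon^{2i}\sum_{j<i}|u_j|+2\tau\chi^7\sum_{j}\epsilon^{2\max\{i+1,j\}}|u_j|\\&\le\Big(1-\frac{\tau\epsilon^{2i}}\chi\Big)|u_i|+\tau\chi^8\sum_j\epsilon^{i+j+1}|u_j|.\end{aligned}$$

Therefore $\Psi(z)=\sum_i\epsilon^{-i}|u_i(z)|$ satisfies

$$\Psi(z^+)\le\Psi(z)-\tau\big(\chi^{-1}-n\chi^8\epsilon\big)\sum_j\epsilon^j|u_j|\le\Big(1-\frac{\tau\epsilon^{2n}}{2\chi}\Big)\Psi(z)\le(1-\gamma^2)\Psi(z).$$

Finally, (3.1) and (3.2) give $\|f(z)\|\le\Psi(z)\le\gamma^{-1}\|f(z)\|$. □

## 4. The example and the lower bound

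In this section we show that the exponential cost in Theorem 3.1 cannot be avoided.

**Theorem 4.1.** There are absolute constants $c,C,n_0>0$ with the following property. For every even $n\ge n_0$ and every $\mu\ge n^C$, there is a regular $A\in\mathbb R^{n\times n}$ with $\mu(A)\le\mu$ and $\|A^{-1}-I\|\le\mu^{-0.99}$ such that

$$\mathcal N(A,G,\gamma)\ge\mu^{cn}\qquad\text{for every SPD matrix }G\text{ and every }\gamma\in(0,2).$$

After constructing $A$, we prove that every admissible $G$ has eigenvalues on $\Omega(n)$ different scales. We then prove that such a $G$ has a slow orbit for every $\gamma$.

### 4.1 *The construction*

Let $n=2m$ be sufficiently large, let $p\ge n$ and put

$$\ell=p^{16},\qquad\eta=\frac{\ell^2}{1+\ell^2},\qquad t=\ell^{-700}.$$

For $a\in[m]$, the indices $a'=2a-1$ and $a''=2a$ form the *cell* $a$. Let $K$ be the lower triangular matrix whose entries on and below the diagonal equal 1, except that $K_{a''a'}=2$ for every $a$. With $W=\operatorname{diag}(1,\ell,1,\ell,\dots,1,\ell)$, define

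$$M=W(K-\eta\mathbf 1\mathbf 1^{\mathrm T})W^{-1},\qquad A=(I+tM)(I-tM)^{-1}.\tag{4.1}$$

The diagonal blocks of $K$ are the $2\times2$ case of the matrix of Murty (1978). The rank-one term closes the chain of cells into a negative feedback loop of gain $\ell^2$. Note that $\|M\|\le2n\ell\le\ell^2$.

**Lemma 4.2.** The matrix $A$ is regular, $\mu(A)\le\ell^{704}$ and $\|A^{-1}-I\|\le\ell^{-697}$.

*Proof.* The last bound follows from $A^{-1}=I-2tM(I+tM)^{-1}$.

Let $\Theta=\operatorname{diag}(\theta_j)$ with $\theta_j\in[0,1]$, and suppose that

$$\big(I-\Theta+\Theta(K-\eta\mathbf 1\mathbf 1^{\mathrm T})\big)z=r.$$

Put $y_0=\eta\mathbf 1^{\mathrm T}z$ and $y_a=y_{a-1}-z_{a'}-z_{a''}$, so that $y_m=-y_0/\ell^2$. The equations become

$$z_{a'}=\theta_{a'}y_{a-1}+r_{a'},\qquad z_{a''}=\theta_{a''}(y_{a-1}-2z_{a'})+r_{a''},$$

and they imply

$$y_a=\big[(1-\theta_{a'})(1-\theta_{a''})+\theta_{a'}\theta_{a''}\big]y_{a-1}-(1-2\theta_{a''})r_{a'}-r_{a''}.$$

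The bracket lies in $[0,1]$. So $y_m$ differs from a non-negative multiple of $y_0$ by at most $\|r\|_1$, which gives $|y_0|\le\ell^2\|r\|_1$. Then $|y_a|\le2\ell^2\|r\|_1$ and $|z_j|\le9\ell^2\|r\|_1$. After conjugation by $W$, we find that $I-\Theta+\Theta M$ has an inverse of norm at most $9n\ell^3$.

For $\Delta\in\mathscr D$, put $\Omega=I-\Delta+t(I+\Delta)\succeq2tI$ and $\Theta=t\Omega^{-1}(I+\Delta)$. Then

$$A-\Delta=\Omega(I-\Theta+\Theta M)(I-tM)^{-1}.$$

Hence $\|(A-\Delta)^{-1}\|\le9n\ell^3/t\le\ell^{704}$. □

### 4.2 *Admissible preconditioners have many scales*

It is classical that a negative feedback loop of high gain is unstable when several of its stages have comparable time constants (Tyson & Othmer, 1978). Off-diagonal entries of a preconditioner could remove this instability. The cells and the scaling $W$ ensure that such entries, of either sign, create another one.

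**Lemma 4.3.** Let $H$ be an SPD matrix indexed by a subset of $[n]$. Suppose that this subset contains 17 cells $a$ with

$$1/p\le\max\{H_{a'a'},H_{a''a''}\}\le1.$$

Then there are a set $T$ of at most five indices from these cells and a closed disc

$$\mathcal B\subset\{s\in\mathbb C:\operatorname{Re}s\ge\ell^{-6},\ |s|\le2\ell\}$$

such that $M_T+sH_T$ is singular at the centre of $\mathcal B$, and $\|(M_T+sH_T)^{-1}\|\le\ell^{50}$ on its boundary.

*Proof.* For a set $T$, put $u=K_T^{-1}\mathbf 1$ and $v=K_T^{-\mathrm T}\mathbf 1$. If $|T|\le5$ and $\mathbf 1^{\mathrm T}u=1$, the rank-one update formulas give

$$\det M_T=\frac1{1+\ell^2},\qquad M_T^{-1}=\ell^2(W_Tu)(W_T^{-1}v)^{\mathrm T}+O(\ell).\tag{4.2}$$

Let $i<j$ have the same parity and let $a_1<a_2<a_3$. Direct substitution gives the following table.

| $T$ | $u^{\mathrm T}$ | $v^{\mathrm T}$ | $M_T^{-1}$ |
|---|---|---|---|
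| $\{i,j\}$ | $(1,0)$ | $(0,1)$ | $\ell^2E_{ij}+O(\ell)$ |
| $\{a_1',a_2'',a_3',a_3''\}$ | $(1,0,0,0)$ | $(0,1,-1,1)$ | $-\ell^2E_{a_1'a_3'}+O(\ell)$ |
| $\{a_1',a_1'',a_2',a_3''\}$ | $(1,-1,1,0)$ | $(0,0,0,1)$ | $-\ell^2E_{a_1''a_3''}+O(\ell)$ |

In nine of the 17 cells, the larger diagonal entry of $H$ occurs at indices of the same parity. Let $T_0$ consist of the first, third, fifth, seventh and ninth of these indices. Between any two members of $T_0$ there is then another of the 17 cells. All entries of $H$ on these cells have modulus at most 1.

We first find a set $T$ satisfying (4.2) and a zero $s_0$ of $\det(M_T+sH_T)$ such that

$$\operatorname{Re}s_0\ge\ell^{-5},\qquad|s_0|\le\ell.\tag{4.3}$$

Let $C_1$ be a sufficiently large absolute constant.

*Case 1: $|H_{ij}|>C_1/\ell$ for some $i<j$ in $T_0$.* If $H_{ij}<0$, use the first row of the table. Otherwise use the second or third row, according to parity. We obtain a set $T$ with

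$$\operatorname{tr}(M_T^{-1}H_T)=-\ell^2|H_{ij}|+O(\ell)\le-4.$$

So $M_T^{-1}H_T$ has an eigenvalue $\xi$ with $\operatorname{Re}\xi\le-1$ and $|\xi|=O(\ell^2)$. Then $s_0=-1/\xi$ satisfies (4.3).

*Case 2: $|H_{ij}|\le C_1/\ell$ for all $i<j$ in $T_0$.* Take $T=T_0$. Then $u=(1,0,0,0,0)^{\mathrm T}$, so (4.2) holds. Moreover $M_T=(1-\eta)\mathbf 1\mathbf 1^{\mathrm T}-U$, where $U$ has ones above the diagonal and zeros elsewhere. If $\Lambda$ is the diagonal part of $H_T$, then

$$Y\doteq H_T^{-1}M_T=-\Lambda^{-1}U+O(p^2/\ell).$$

The matrix $\Lambda^{-1}U$ is strictly triangular and has norm $O(p)$. Hence

$$\|Y\|=O(p),\qquad\operatorname{tr}Y=O(p^{-14}),\qquad\operatorname{tr}Y^2=O(p^{-13}).$$

Suppose that all five eigenvalues $\sigma_i$ of $Y$ have $\operatorname{Re}\sigma_i\ge-1/\ell$. Then all their real parts are $O(p^{-14})$, and

$$\sum_i|\sigma_i|^2=2\sum_i(\operatorname{Re}\sigma_i)^2-\operatorname{tr}Y^2=O(p^{-13}).$$

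This gives $\det Y=O(p^{-32.5})$. But $\det H_T\le1$, so (4.2) gives $\det Y\ge1/(1+p^{32})$, a contradiction for large $p$. Thus some $\operatorname{Re}\sigma_i<-1/\ell$, and $s_0=-\sigma_i$ satisfies (4.3).

It remains to choose the disc. We have

$$\det(M_T+sH_T)=(1+\ell^2)^{-1}\prod_i(1-s/s_i),$$

with at most five zeros $s_i$. Some circle with centre $s_0$ and radius at most $\ell^{-5}/2$ stays at distance at least $\ell^{-5}/24$ from all of them. On this circle $|1-s/s_i|\ge\ell^{-7}$, as one sees by treating $|s_i|\ge4\ell$ and $|s_i|<4\ell$ separately. So the determinant has modulus at least $\ell^{-38}$ there, while the adjugate is $O(\ell^4)$. □

The next theorem transfers this instability to the full matrix. The sign pattern is chosen so that the very large eigenvalues of $G$ are eliminated by a Schur complement.

**Theorem 4.4.** Let $G$ be admissible for the matrix $A$ in (4.1), with eigenvalues $g_1\ge\dots\ge g_n$, and let $C_0=16\cdot1968$. Then these eigenvalues meet at least $m/C_0$ of the intervals $(\ell^{r-1},\ell^r]$, $r\in\mathbb Z$. In particular,

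$$g_4/g_n\ge\ell^{m/C_0-5}.$$

*Proof.* Renumber the indices of all matrices as in Lemma 2.2, carrying the cells along. Put $\omega=\ell^{-60}$. For each cell $a$, let $i(a)$ be the least $i$ such that $|L_{ji}|\ge\omega$ for some index $j$ of the cell. Since $L_{jj}=1$, both indices of the cell are at least $i(a)$.

It suffices to show that, for every $g>0$, at most $C_0$ cells satisfy $g/\ell<g_{i(a)}\le g$. Suppose that more cells do.

Let $k$ be the number of eigenvalues larger than $g\omega^{-2}$. Put $S=[k]$, which may be empty, $J=[n]\setminus S$ and $H=G/S$. The cells under consideration have $i(a)>k$, so they lie in $J$. Let $h_a$ be the larger of the two values

$$H_{jj}=\sum_{i>k}d_iL_{ji}^2$$

in such a cell. The term $i=i(a)$ gives $h_a\ge\omega^2n^{-3}g/\ell$. Each term with $i<i(a)$ is at most $n^3g$. The remaining terms add up to a diagonal entry of $G/[i(a)-1]$, which is also at most $n^3g$. Therefore

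$$\ell^{-122}g\le h_a\le\ell g.$$

Since $\ell^{123}=p^{1968}$, there is an $h$ in this range such that 17 cells have $h_a\in[h/p,h]$. Divide $G$ and $g$ by $h$, which changes neither $L$ nor admissibility. Now $\ell^{-1}\le g\le\ell^{122}$, and Lemma 2.2 gives

$$G_S\succeq\ell^{118}I,\qquad\|H\|\le\ell^{243}.\tag{4.4}$$

Let $T$ and $\mathcal B$ be given by Lemma 4.3, and put $R=J\setminus T$. Let $D$ be the signature matrix equal to $1$ on $S\cup T$ and to $-1$ on $R$. With $\Pi=(I-D)/2$ and $\widetilde M=M(I+tM)^{-1}=M+O(t\ell^4)$, we have

$$\frac1{2t}F_D=\frac1t\Pi+D\widetilde M.$$

Define

$$X=G_S^{-1}G_{S,J}=L_S^{-\mathrm T}L_{J,S}^{\mathrm T},\qquad V=\begin{bmatrix}I&-X\\0&I\end{bmatrix}.$$

Then $V^{\mathrm T}GV=\operatorname{diag}(G_S,H)$ and $V^{\mathrm T}\Pi V=\Pi$. Lemma 2.2 gives $\|X\|\le n^8\le\ell^{1/2}$. By the definition of $i(a)$, the submatrix of $X$ with columns in $T$ has norm at most $n^4\sqrt{5n}\,\omega\le\ell^{-59}$. Hence $\widehat M=V^{\mathrm T}D\widetilde MV$ satisfies

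$$\|\widehat M\|\le\ell^4,\qquad\widehat M_T=M_T+O(\ell^{-57}).\tag{4.5}$$

Order the blocks as $S,T,R$ and put $\Sigma=\operatorname{diag}(G_S^{-1/2},I,t^{1/2}I)$. Its first block has norm at most $\ell^{-59}$ and its last block has norm at most $\ell^{-350}$. By (4.4) and (4.5),

$$\Sigma V^{\mathrm T}\Big(\frac1{2t}F_D+sG\Big)V\Sigma=\operatorname{diag}(sI,\ M_T+sH_T,\ I)+\mathcal E(s),$$

where $\mathcal E$ is affine in $s$ and $\|\mathcal E(s)\|=O(\ell^{-55})$ for $|s|\le2\ell$.

On the boundary of $\mathcal B$, the block diagonal matrix has an inverse of norm at most $\ell^{50}$. It therefore stays nonsingular there when $\vartheta\mathcal E(s)$ is added, for every $\vartheta\in[0,1]$. By the argument principle, the number of zeros of the determinant in $\mathcal B$ does not depend on $\vartheta$, and it is positive for $\vartheta=0$.

Thus $F_D+2tsG$ is singular for some $s\in\mathcal B$. Then $-2ts$ is an eigenvalue of $F_DG^{-1}$ with negative real part, which contradicts admissibility. □

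### 4.3 *Widely separated scales force slow orbits*

A large spread of eigenvalues does not immediately give a slow orbit, because the factor $\rho$ adapts to the residual and may produce very long steps. We construct orbits on which this does not happen. The main case is a zigzag like that of steepest descent (Akaike, 1959).

**Lemma 4.5.** Let $A$ be any regular matrix of order $n\ge4$ with $\|A^{-1}-I\|\le1/(5n)$. Let $N$ exceed a sufficiently large absolute constant, and let $G$ be SPD with $g_4/g_n\ge N^{80}$. Then $\mathcal N(A,G,\gamma)>N$ for every $\gamma\in(0,2)$.

*Proof.* Scale $G$ so that $g_n=1$. Put $P=G^{-1}\preceq I$ and $B=(I+A^{-1})/2$, so that $\|B-I\|\le1/(10n)$. For $D=-I$, recursion (2.3) reads

$$e^{k+1}=(I-\tau_kBP)e^k,\qquad\tau_k=\gamma\|e^k\|^2/\|e^k\|_P^2.$$

We need an orbit with $\|e^k\|\ge\frac12\|e^0\|>0$ for all $k\le N$.

We first locate a fast and a slow invariant subspace. The identity

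$$BP-\sigma I=\big[I+(B-I)P(P-\sigma I)^{-1}\big](P-\sigma I)$$

shows that the eigenvalues of $BP$ lie in the discs $|\sigma-g_i^{-1}|\le g_i^{-1}/(10n)$. Deforming $B$ linearly to $I$ shows that each connected component of their union contains as many eigenvalues as centres. Within a component, moduli differ by a factor of at most $\big(\frac{10n+1}{10n-1}\big)^n<2$.

Hence $BP$ has an eigenvalue $\sigma$ with $\frac12\le|\sigma|\le2$ and argument $\phi\in[0,\pi/2)$. Choose an eigenvector $v=v_1+\mathrm iv_2$ with $v_1\perp v_2$ and $\|v_2\|\le\|v_1\|=1$, taking $v_2=0$ if $\phi=0$. Put $\mathcal F=\operatorname{span}\{v_1,v_2\}$. There are also at least four eigenvalues of modulus at most $2N^{-80}$. The real Schur form gives an invariant subspace $\mathcal S$ of dimension 3 or 4 belonging to such eigenvalues.

Let the columns of $Z$ be an orthonormal basis of $\mathcal S$ or $\mathcal F$, and write $BPZ=Z\Gamma$. Then

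$$Z^{\mathrm T}PZ=(Z^{\mathrm T}B^{-1}Z)\Gamma,\qquad\|Z^{\mathrm T}B^{-1}Z-I\|\le\tfrac19.$$

For $\mathcal S$ this gives $\frac78\operatorname{tr}(Z^{\mathrm T}PZ)\le\operatorname{tr}\Gamma\le8N^{-80}$. For $\mathcal F$ it gives $\det(Z^{\mathrm T}PZ)\ge\frac16$. Since $P\preceq I$, we conclude that

$$\|y\|_P\le4N^{-40}\|y\|\quad(y\in\mathcal S),\qquad\tfrac16\|f\|^2\le\|f\|_P^2\le\|f\|^2\quad(f\in\mathcal F).\tag{4.6}$$

As $\dim\mathcal S>\dim\mathcal F$, there is a unit vector $y^0\in\mathcal S$ orthogonal to $\mathcal F$. The orbit from $e^0=y^0+\beta_0v_1$, with $\beta_0>0$, is $e^k=y^k+f^k$, where

$$y^{k+1}=(I-\tau_kBP)y^k,\qquad f^k=\operatorname{Re}(\beta_kv),\qquad\beta_{k+1}=(1-\tau_k\sigma)\beta_k.$$

If $k\le N$ and $\|f^j\|\ge N^{-12}$ for all $j\le k$, then

$$\|y^k-y^0\|=O(N^{-15}),\qquad\tau_k=\gamma\,\frac{1+\|f^k\|^2}{\|f^k\|_P^2}\,\big(1+O(N^{-15})\big).\tag{4.7}$$

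Indeed, as long as $\|y^j\|\le2$, (4.6) gives $\tau_j=O(N^{24})$ and $\|BPy^j\|\le2\|y^j\|_P=O(N^{-40})$. Summing over $j$ proves the first estimate. The second then follows from (4.6) and $y^0\perp f^k$.

*Case 1: $\gamma\le N^{-2}$.* Start from $e^0=v_1$. The orbit stays in $\mathcal F$, so $\tau_k\le6\gamma$ and $\|e^{k+1}\|\ge(1-12N^{-2})\|e^k\|$. This suffices.

*Case 2: $\gamma>N^{-2}$ and $\sin\phi\ge N^{-5}$.* From $BPv_2=(\operatorname{Im}\sigma)v_1+(\operatorname{Re}\sigma)v_2$ we get $\|v_2\|\ge N^{-5}/4$. Hence

$$\tfrac14N^{-5}|\beta_k|\le\|f^k\|\le|\beta_k|.$$

Take $\beta_0=1$. We show by induction that $|\beta_k|\ge N^{-6}/3$, which makes (4.7) applicable. If $|\beta_k|\le1/(3N)$, then (4.7) gives $\tau_k|\sigma|\ge2$, so $|\beta_{k+1}|\ge|\beta_k|$. Otherwise $|\beta_{k+1}|\ge|\beta_k|\sin\phi\ge N^{-6}/3$. Thus $\|e^k\|\ge\langle y^0,y^k\rangle\ge0.9$ for $k\le N$, while $\|e^0\|=\sqrt2$.

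*Case 3: $\gamma>N^{-2}$ and $\sin\phi<N^{-5}$.* Put $w_k=\tau_k|\sigma|$ and $\lambda=\gamma|\sigma|/\|v_1\|_P^2\in[\gamma/2,12\gamma]$. If $k\le N$ and $w_j\ge\frac32$ for all $j<k$, then for these $j$ we have

$$1-\tau_j\sigma=-(w_j-1)\big(1+O(N^{-5})\big),\quad\text{and hence}\quad f^k=(-1)^k|\beta_k|\big(v_1+O(N^{-4})\big).\tag{4.8}$$

Suppose first that $\lambda\ge2-N^{-2}$, and start from $e^0=v_1$, so that $e^k=f^k$. By induction, (4.8) gives $w_k=\lambda(1+O(N^{-4}))$ and $|\beta_{k+1}|\ge(1-3N^{-2})|\beta_k|$. This suffices.

Now let $\lambda<2-N^{-2}$. Start from $y^0+\beta_0v_1$ and define

$$\xi_k=\lambda\big(1+|\beta_k|^{-2}\big)-2.$$

Every value $\xi_0\in[-N^{-2},N^{-2}]$ is attained by some $\beta_0>0$. Suppose that $k\le N$ and $|\xi_j|\le N^{-2}$ for all $j\le k$. Then $|\beta_j|^2\ge\lambda/3\ge N^{-2}/6$. By induction on $j$, (4.7) and (4.8) apply and give $w_j=2+\xi_j+O(N^{-4})$. Consequently, for an absolute constant $C_2$,

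$$|\beta_{k+1}|=|\beta_k|\big(1+\xi_k+O(N^{-4})\big),\qquad|\xi_{k+1}-(2\lambda-3)\xi_k|\le C_2N^{-4}.\tag{4.9}$$

We claim that some $\xi_0$ gives $|\xi_k|\le N^{-2}$ for all $k\le N$. If $|2\lambda-3|\le1$, take $\xi_0=0$. Otherwise put $r_k=N^{-2}-C_2kN^{-4}$, which is positive for $k\le N+1$, and let $I_0=[-r_0,r_0]$. Suppose that nested closed intervals $I_0\supset\dots\supset I_k$ have been found such that $\xi_0\mapsto\xi_j$ maps $I_j$ onto $[-r_j,r_j]$ for each $j\le k$. By (4.9), the continuous function $\xi_{k+1}$ takes on $I_k$ a value at least $r_{k+1}$ and a value at most $-r_{k+1}$. So it maps some closed interval $I_{k+1}\subset I_k$ onto $[-r_{k+1},r_{k+1}]$. Any point of $I_{\lfloor N\rfloor}$ proves the claim.

For this orbit, (4.9) gives $|\beta_k|=\beta_0(1+O(N^{-1}))$. By (4.7) and (4.8), $\|e^k\|=\|e^0\|(1+O(N^{-1}))$ for all $k\le N$. □

*Proof of Theorem 4.1.* Let $C=16\cdot704$ and $p=\mu^{1/C}\ge n$, so that $\mu=\ell^{704}$. By Lemma 4.2, the matrix (4.1) is regular, $\mu(A)\le\mu$ and $\|A^{-1}-I\|\le\ell^{-697}\le\mu^{-0.99}$.

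If $G$ is not admissible, Lemma 2.1 applies. If $G$ is admissible, Theorem 4.4 and Lemma 4.5 give

$$\mathcal N(A,G,\gamma)>\ell^{(m/C_0-5)/80}.$$

For $n\ge n_0$, the right-hand side is at least $\mu^{cn}$ with an absolute constant $c>0$. □

Combining Theorems 3.1 and 4.1 gives the worst-case cost of the optimally tuned method, up to a constant factor in the exponent.

**Corollary 4.6.** For even $n\ge n_0$ and $\mu\ge n^C$,

$$\sup_{A}\ \inf_{G,\gamma}\ \mathcal N(A,G,\gamma)=\mu^{\Theta(n)},$$

where $A$ ranges over the regular $n\times n$ matrices with $\mu(A)\le\mu$, $G$ over the SPD matrices and $\gamma$ over $(0,2)$. The same holds under the additional restriction $\|A^{-1}\|\le1+\mu^{-0.99}$.

**Remark 4.7.** Exact iterates satisfy every relative error criterion. So Theorem 4.1 also limits any guarantee that covers all runs of the inexact DRs method of Chen *et al.* (2023, Algorithm 4.5).

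**Remark 4.8.** The equations in our example are easy to solve by other means. With $x=(I-tM)Wz$, AVE (1.1) becomes

$$\min\{z,\ t(Kz-y_0\mathbf 1)\}=\tfrac12W^{-1}b,\qquad y_0=\eta\mathbf 1^{\mathrm T}z.$$

For a given $y_0$, the first equation is solved by forward substitution. The computation in Lemma 4.2 shows that $y_m=y_0-\mathbf 1^{\mathrm T}z$ is then a nondecreasing function of $y_0$. The remaining equation $y_m+y_0/\ell^2=0$ can therefore be solved by bisection.

## 5. Conclusions

With a suitable diagonal preconditioner and a small relaxation factor, the DRs method solves every AVE whose matrix is regular. In the range of Corollary 4.6, the best fixed parameters need $\mu^{\Theta(n)}$ steps in the worst case, compared with $O(\mu^2)$ when $\|A^{-1}\|\le1$. The exponential cost already occurs for polynomially conditioned matrices close to the identity. It arises because a single preconditioner must be stable in all orthants, which forces its eigenvalues onto $\Omega(n)$ different scales.

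The proof uses the symmetry of $G$, and it does not cover preconditioners that depend on $b$ or change during the iteration. We do not know whether the lower bound holds for sparse $A$, or whether the excess $\mu^{-0.99}$ can be replaced by $\mu^{-1}$.

## Appendix A. Proof of Lemma 2.2

Write $G=Q\operatorname{diag}(g_1,\dots,g_n)Q^{\mathrm T}$ with $Q$ orthogonal. The formula $\mathbb P_k(S)=(\det Q_{S,[k]})^2$ defines a probability distribution on the $k$-subsets of $[n]$. It is the determinantal measure of the span of the first $k$ columns of $Q$.

Lyons (2003, Theorem 6.2) proved that the determinantal measure of a subspace is stochastically dominated by that of any subspace containing it. By Strassen (1965), the two measures can then be coupled so that the first random set is contained in the second. Composing these couplings, as in Shah & Urschel (2026), gives a random chain $S_1\subset\dots\subset S_n$ in which $S_k$ has law $\mathbb P_k$.

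By the Cauchy–Binet formula,

$$\mathbb E\,\|Q_{S_k,[k]}^{-1}\|_F^2\le\sum_{|S|=k}\|\operatorname{adj}Q_{S,[k]}\|_F^2=k(n-k+1)\le n^2.$$

Summing over $k$, we find a chain with $\|Q_{S_k,[k]}^{-1}\|^2\le n^3$ for every $k$. Permute the rows of $Q$ so that $S_k=[k]$. Then

$$G_{[k]}\succeq g_kQ_{[k]}Q_{[k]}^{\mathrm T}\succeq n^{-3}g_kI.$$

For $k\ge2$, let $J=\{k,\dots,n\}$. The blocks $Q_{[k-1]}$ and $Q_J$ have the same smallest singular value, namely $(1-\|Q_{[k-1],J}\|^2)^{1/2}$. Hence

$$(G/[k-1])^{-1}=(G^{-1})_J\succeq g_k^{-1}Q_JQ_J^{\mathrm T}\succeq n^{-3}g_k^{-1}I.$$

This gives $\|G/[k-1]\|\le n^3g_k$, which is also clear for $k=1$. The bounds on $d_k$ follow, because $d_k$ is a diagonal entry of $G/[k-1]$ and $1/d_k$ is a diagonal entry of $G_{[k]}^{-1}$.

Finally, the $k$th column $l$ of $L$ satisfies $d_k\|l\|^2\le\|G/[k-1]\|$. The $k$th row $r^{\mathrm T}$ of $L^{-1}$ is supported on $[k]$ and satisfies $r^{\mathrm T}Gr=d_k$. Both vectors therefore have norm at most $n^3$, so $\|L\|\le n^4$ and $\|L^{-1}\|\le n^4$. □
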